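\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On a known sparse graph, the Bradley--Terry condition need not be $L_1$--testable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the $O(1/\eps)$-query test of Georgakopoulos and Tyros for the Bradley--Terry condition has no analogue for graphs of bounded degree, even if the tester knows the graph and may err on both sides. The worst-case number of queries for a known graph on $n$ vertices is $\Theta(\eps^{-1}\log n)$ when $n^{-1/2}\le\eps\le c(\log n)^{-4}$. For small constant $\eps$ it is $(\log n)^{1-o(1)}$ for non-adaptive testers, and at least $(\log n)^{2/3-o(1)}$ for adaptive ones.
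\end{abstract}

\section{Introduction}

Consider a league whose fixtures form a graph $G$, and for each edge $xy$ let $p_{xy}=1-p_{yx}$ be the probability that $x$ wins against $y$. The Bradley--Terry condition \cite{BT} asks for strengths $a(x)>0$ with
\begin{equation}\label{bt}
p_{xy}=\frac{a(x)}{a(x)+a(y)}\qquad\text{for every edge } xy.
\end{equation}
When $G$ is complete, Georgakopoulos and Tyros \cite{GT} proved that reading $O(1/\eps)$ of the numbers $p_{xy}$ suffices to tell whether \eqref{bt} holds or is $\eps$-far from holding in the $L_1$ sense. They asked whether the condition remains easily testable on arbitrary graphs, and whether it is testable on sparse graphs \cite[Problems 6.1 and 6.2]{GT}.

A tester that has to discover a sparse graph may need many queries just to find a cycle, as in the lower bound of Goldreich and Ron for bipartiteness \cite{GR}. This obstacle is absent if the list of fixtures is public. We therefore give the tester the whole graph for free, and charge it only for the probabilities that it reads. It is then clear that a one-sided tester has to read a cycle before it can reject. For the analogous problem over $\mathbb F_2$, Kaufman and Lubotzky \cite[Proposition 9]{KL} observed that large girth rules out testability, and for linear properties over finite fields neither adaptivity nor two-sided error helps \cite{BHR}. Over the reals with the $L_1$ distance this reasoning breaks down. On an expander of any girth, with probabilities bounded away from $0$ and $1$, a constant number of queries is enough (Proposition~\ref{expander}).

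\medskip
The purpose of this paper is to construct graphs of bounded degree on which no such shortcut exists. Our lower bounds answer Problem 6.2 of \cite{GT} in the negative. We also show that $O(\eps^{-1}\log(n^2/m))$ non-adaptive queries suffice on every known graph with $n$ vertices and $m$ edges, which recovers the bound of \cite{GT} for tournaments. For $n^{-1/2}\le\eps\le c(\log n)^{-4}$ our examples show that this is optimal up to a constant factor among all testers. For small constant $\eps$ they show that it is optimal up to a factor $O((\log\log n)^6)$ among non-adaptive testers; for adaptive testers a gap between $(\log n)^{2/3-o(1)}$ and $\log n$ remains.

The examples come from spin glasses. The Glauber dynamics of the Sherrington--Kirkpatrick model is reversible, while that of its asymmetric variant \cite{CS} is not. We restrict both to a sparse subgraph of the hypercube, and hide the difference behind a random choice of strengths that fluctuates at every scale.

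Testing with a known underlying graph is surveyed in \cite{New}; see also \cite{GRsub}. The result closest in spirit to ours is that of Fischer, Lachish, Matsliah, Newman and Yahalom \cite{FLMNY}: being an Eulerian orientation is testable with constantly many queries on expanders, but not on all graphs. Statistical tests of \eqref{bt} on general graphs, which see outcomes of games rather than exact probabilities, are studied in \cite{MS,SD}.

\section{Preliminaries}

\subsection{Weighted graphs}

Let $G$ be a graph with $n$ vertices and $m\ge1$ edges. A \emph{form} on $G$ is a real function $\omega$ on ordered pairs of adjacent vertices with $\omega(x,y)=-\omega(y,x)$. We fix an orientation of each edge $e$ and write $\omega_e$ for the corresponding value. The \emph{gradient} of $f:V(G)\to\R$ is the form $df(x,y)=f(x)-f(y)$.

We identify a family of probabilities $p_{xy}\in(0,1)$ with the form $\omega(x,y)=\log(p_{xy}/p_{yx})$, so that $p_{xy}=\sigma(\omega(x,y))$ for $\sigma(u)=1/(1+e^{-u})$. Taking $f=\log a$, we see that \eqref{bt} holds if and only if $\omega$ is a gradient. For connected $G$ this is also equivalent to reversibility of the Markov chain that moves from $x$ to each neighbour $y$ with probability $p_{xy}/n$, the reversing measure being proportional to $e^{-f}$.

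\subsection{Property testing}

A form $\omega$ is \emph{$\eps$-far} if
\[
\sum_{e\in E(G)}|\sigma(\omega_e)-\sigma(df_e)|\ge\eps m\qquad\text{for every } f:V(G)\to\R .
\]
This is the $L_1$ distance of \cite{BRY}, applied to the probabilities. Up to constant factors in $\eps$, it agrees with the dense notion of \cite{GT} on complete graphs, and with the sparse one on connected graphs of bounded degree. Allowing edges to be deleted at unit cost would change nothing, since reweighting an edge is cheaper.

An \emph{$\eps$-tester for $G$} is a randomized algorithm, which may depend on $G$ arbitrarily, and which can query the exact value $\omega_e$ of any edge. It must accept every gradient, and reject every $\eps$-far form, with probability at least $2/3$. It is \emph{one-sided} if it always accepts gradients, and \emph{non-adaptive} if its queries do not depend on the answers. The tester of \cite{GT} has both properties. The following observation shows why a lower bound needs more than large girth.

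\begin{proposition}\label{expander}
Let $G$ be a regular graph whose simple random walk has spectral gap $\beta>0$. Under the promise $\sum_e\omega_e^4\le B^4m$, there is a non-adaptive $\eps$-tester for $G$ whose number of queries depends only on $\beta$, $B$ and $\eps$.
\end{proposition}
\begin{proof}
Write $\omega=df+\omega'$ with $\omega'$ orthogonal to all gradients, so that $\sum_y\omega'(x,y)=0$ for every $x$. The variance of $f$ at a uniform vertex is at most $B^2/(2\beta)$. Let $S$ be the sum of $\omega$ along a stationary random walk of $t$ steps. The contribution of $df$ to $S$ has $L_2$ norm at most $\rho=B\sqrt{2/\beta}$. That of $\omega'$ is a martingale, with variance $\frac tm\sum_e(\omega'_e)^2$. Thus $\|S\|_2\le\rho$ if $\omega$ is a gradient, and $\|S\|_2\ge\eps\sqrt t-\rho\ge2\rho$ if $\omega$ is $\eps$-far and $t=\lceil9\rho^2/\eps^2\rceil$. As $\E S^4\le t^4B^4$, averaging $S^2$ over boundedly many walks separates the two cases.
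\end{proof}

We can now state our main result.

\begin{theorem}\label{lower}
There are constants $c,D_0>0$ such that, for all large $n$ and all $n^{-1/2}\le\eps\le c$, some connected graph $G$ with $n$ vertices and maximum degree at most $D_0$ has the following property. Every $\eps$-tester for $G$ makes at least
\begin{enumerate}[\rm(i)]
\item $c\,\eps^{-1}\log n$ queries, if $\eps\le c(\log n)^{-4}$;
\item $c\,\eps^{-1}\log n/(\log\log n)^6$ queries, if it is non-adaptive;
\item $c\,\eps^{-1}(\log n)^{2/3}/(\log\log n)^4$ queries, in all cases.
\end{enumerate}
\end{theorem}

In Section~\ref{secUpper} we prove the corresponding upper bound.

\begin{theorem}\label{upper}
For every $0<\eps\le1$, every graph with $n$ vertices and $m\ge1$ edges has a one-sided non-adaptive $\eps$-tester making $O(\eps^{-1}\log(n^2/m))$ queries.
\end{theorem}

\section{Proof of Theorem~\ref{lower}}

Throughout, $N$ is a large integer and $R=\lceil\log_2N\rceil$. Let $Q$ be the hypercube graph on $\{-1,1\}^N$, and let $x^i$ be the vertex obtained from $x$ by flipping coordinate $i$; the edge $xx^i$ has \emph{direction} $i$. Every real $N\times N$ matrix $A$ with zero diagonal defines a form on $Q$ by
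\[
g_A(x,x^i)=x_i(Ax)_i .
\]
If $A$ is symmetric, then $g_A$ is the gradient of $x\mapsto\frac14x^TAx$.

Let $J$ and $J'$ be random matrices with zero diagonal and centred Gaussian off-diagonal entries of variance $1/N$. The entries of $J$ are independent, while $J'$ is symmetric with independent entries above the diagonal. Put $g^0=g_J$ and $g^1=g_{J'}$. These are centred Gaussian forms with variance at most $1$ on each edge, and $g^1$ is always a gradient. For two edges $(x,x^i)$ and $(y,y^j)$, the covariance is the same for both forms if $i=j$. If $i\ne j$, it is $0$ for $g^0$ and $x_ix_jy_iy_j/N$ for $g^1$. Hence
\begin{equation}\label{cov}
|\E g^0_eg^0_{e'}-\E g^1_eg^1_{e'}|\le1/N\qquad\text{for all edges }e,e'.
\end{equation}

We first show that $g^0$ is far from all gradients, on $Q$ and then on a sparse subgraph. We then construct a random gradient whose addition turns \eqref{cov} into indistinguishability.

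\subsection{Distance from the gradients}

Since $\sigma$ is bounded, a competing gradient $df$ can be enormous on a few edges at little cost, so orthogonal projection does not bound the distance from below. We use $e^{\sqrt{-1}f/5}$ instead of $f$. Inequality \eqref{sector} below is an instance of what is called a sector condition in the theory of non-reversible Markov processes \cite{KLO}. Put $\eta=10^{-6}$.

\begin{lemma}\label{cube}
With probability $1-o(1)$, for every $f:V(Q)\to\R$ we have $|g^0_e-df_e|>\eta$ for at least a $4\eta$ fraction of the edges of $Q$.
\end{lemma}
\begin{proof}
Let $A=(J-J^T)/2$ and $g=g_A$. As $g^0-g$ is a gradient, it suffices to treat $g$. Write $\av{\cdot}$ for the average over all ordered pairs $(x,x^i)$, and let $v=\av{g^2}=\frac1N\sum_{i,j}A_{ij}^2$. With probability $1-o(1)$ we have $1/3\le v\le1$, by the law of large numbers, and $\|A\|\le\|J\|\le3$, by the standard bound on the operator norm of a Gaussian matrix. Assume both. We claim that for every $\theta:V(Q)\to\R$,
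\begin{equation}\label{sector}
\av{g\sin d\theta}\le3\av{1-\cos d\theta}.
\end{equation}
Let $\psi=e^{\sqrt{-1}\theta}$ and $\psi^i(x)=\psi(x^i)$, and for uniform $x$ consider
\[
Z=\sum_{i\ne j}A_{ij}\,\E_x\big[x_ix_j(\psi-\psi^i)(\overline\psi-\overline{\psi^j})\big].
\]
Then $|Z|\le\|A\|\sum_i\E_x|\psi-\psi^i|^2\le6N\av{1-\cos d\theta}$. Now expand the product. The terms $\E_x[x_ix_j|\psi|^2]$ and $\E_x[x_ix_j\psi^i\overline{\psi^j}]$ are symmetric in $i,j$; for the latter, flip both coordinates of $x$. They cancel because $A$ is antisymmetric, leaving
\[
Z=\sum_i\E_x\big[g(x,x^i)(\psi\overline{\psi^i}-\psi^i\overline\psi)\big]=2\sqrt{-1}\,N\av{g\sin d\theta}.
\]
This proves \eqref{sector}.

Each row $A_i$ of $A$ has Euclidean norm at most $3$, so $\av{g^4}\le\frac3N\sum_i\|A_i\|^4\le27v$. For $\lambda=1/5$ we obtain
\[
\av{g\sin\lambda g}-3\av{1-\cos\lambda g}\ge v\big(\lambda-\tfrac{27}6\lambda^3-\tfrac32\lambda^2\big)\ge\tfrac1{30}.
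\]
Let $u=\min(1,|g-df|)$. Replacing $\lambda g$ by $\lambda\,df$ changes the sine and the cosine by at most $2u$. So \eqref{sector} with $\theta=\lambda f$ gives
\[
\tfrac1{30}\le2\av{|g|u}+6\av u\le8\sqrt{\av u}.
\]
Thus $\av u\ge240^{-2}>5\eta$, and the lemma follows as $u\le1$.
\end{proof}

The next step is a version of the sampling and deletion method of Erd\H os.

\begin{lemma}\label{graph}
There are constants $D$ and $0<\gamma<1$ such that, for all large $N$, some spanning subgraph $H$ of $Q$ with maximum degree at most $D$ and at least $2^N$ edges satisfies the following:
\begin{enumerate}[\rm(a)]
\item every cycle of $Q$ of length $L\le\gamma N$ has at least $L/R$ edges outside $H$;
\item with probability at least $0.99$, for every $f:V(Q)\to\R$ we have $|g^0_e-df_e|>\eta$ for at least $2\eta|E(H)|$ edges of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=2^N$. Draw $M=r\nu$ edges of $Q$ uniformly and independently, where $r\ge2$ is a large constant integer.

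Fix $J$ and let $B_f=\{e:|g^0_e-df_e|>\eta\}$. The Vapnik--Chervonenkis inequality \cite{VC} states that if a family of sets has at most $\Pi$ traces on any $2M$ points, and $M\ge2/\eta^2$, then with probability at least $1-4\Pi e^{-\eta^2M/8}$ the frequency of every member among $M$ independent draws is within $\eta$ of its probability. Each of the two families $\{e:\pm(g^0_e-df_e)>\eta\}$ consists of the positivity sets of an affine space of functions of dimension at most $\nu$, and so has VC-dimension at most $\nu$. By Sauer's lemma we may take $\Pi=(2er)^{2\nu}$ for the sets $B_f$, and the failure probability is $o(1)$ if $r$ is large. By Lemma~\ref{cube} and Markov's inequality, the sample therefore has the following property with probability $1-o(1)$:
\begin{equation}\label{sample}
\Pr\nolimits_J\big(\text{every $B_f$ contains at least $3\eta M$ draws}\big)\ge0.99.
\end{equation}

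Let $\gamma=1/(64r^2)$. Call a cycle of length $L\le\gamma N$ \emph{bad} if fewer than $L/R$ of its edges are undrawn. Any $t$ given edges are all drawn with probability at most $(2r/N)^t$. Since $N^{1/R}\le2$, a given cycle is bad with probability at most
\[
2^L(2r/N)^{L-L/R}\le(8r/N)^L.
\]
The steps of a closed walk of length $2s$ in $Q$ can be paired so that paired steps have the same direction. So at most $(2s-1)!!\,N^s\le(sN)^s$ cycles of length $2s$ pass through a given vertex. The probability that this vertex lies on a bad cycle is at most
\[
\sum_{2\le s\le\gamma N/2}(64r^2s/N)^s=o(1),
\]
because each term tends to $0$ and is at most $2^{-s}$.

Let $D=\lceil10r/\eta\rceil$. Discard every draw that equals another draw, or has an endpoint met by at least $D$ other draws. By Markov's inequality, a given draw is discarded with probability at most $2r/N+4r/D$. Then discard the remaining draws that have an endpoint on a bad cycle; their expected number is at most $D\cdot o(\nu)$. The expected total is below $\eta M/2$, so some sample satisfies \eqref{sample} and loses at most $\eta M$ draws. Its surviving draws form $H$.
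\end{proof}

\subsection{A random gradient}

Independent noise at the vertices would be too weak for us, since it telescopes along paths. We use noise at all scales simultaneously. Its analysis adapts the estimate of transportation cost by nested random partitions due to Charikar \cite{Cha} and Indyk and Thaper \cite{IT}.

\begin{lemma}\label{noise}
There are a centred Gaussian function $\varphi$ on $V(Q)$ and a number $\Lambda=\Theta(\log^6N)$ with the following properties. Every edge has $\Var(d\varphi_e)=2$, and if $a\in\R^{E(H)}$ has at most $k\le\gamma N/2$ non-zero entries, then
\[
\|a\|_1^2\le\Lambda k\Var\Big(\sum_ea_e\,d\varphi_e\Big).
\]
\end{lemma}
\begin{proof}
Let $S_0=\{1,\dots,N\}$. For $0<j<R$ obtain $S_j$ from $S_{j-1}$ by keeping each element independently with probability $1/2$, and let $S_R=\emptyset$. A \emph{$j$-cell} is a maximal set of vertices that agree on the coordinates in $S_j$. Let $\varphi$ have covariance
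\[
\E\varphi(x)\varphi(y)=\frac1R\sum_{j<R}2^j\Pr(x,y\text{ lie in the same $j$-cell}).
\]
This is a deterministic positive semidefinite kernel. Indeed, for $b:V(Q)\to\R$ and $b(P)=\sum_{x\in P}b(x)$, its quadratic form is
\begin{equation}\label{var}
\Var\Big(\sum_xb(x)\varphi(x)\Big)=\frac1R\,\E\sum_{j<R}2^j\sum_{j\text{-cells }P}b(P)^2 .
\end{equation}
For $j<R$, two vertices at distance $t$ share a $j$-cell with probability $(1-2^{-j})^t$. In particular $\Var(d\varphi_e)=2$.

Let $F$ be the support of $a$, which we may assume to be non-empty. We claim that there is $h:V(Q)\to\R$ with
\begin{equation}\label{ext}
dh_e=\operatorname{sign}a_e\ \text{ on }F,\qquad|dh_e|\le R\ \text{ on }E(Q).
\end{equation}
Charge $\operatorname{sign}a_e$ for traversing $e\in F$ forwards, $-\operatorname{sign}a_e$ for traversing it backwards, and $R$ for traversing any other edge of $Q$. No cycle has negative cost. For length at most $\gamma N$ this follows from Lemma~\ref{graph}(a), and a longer cycle has at least half of its edges outside $F$. Going back and forth along an edge has non-negative cost too. So we can let $h(x)$ be the least cost of a walk from $x$ to a fixed vertex. Then $dh(x,y)$ is at most the cost of the step from $x$ to $y$, and applying this in both directions gives \eqref{ext}.

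Let $U$ be the set of endpoints of edges in $F$, so $|U|\le N$. Define $b$, supported on $U$, by requiring $\sum_xb(x)f(x)=\sum_ea_e\,df_e$ for all $f$. Let $V$ be the variance in \eqref{var}, and let $n_j$ be the number of $j$-cells with $b(P)\ne0$. Each such cell contains an endpoint of an edge of $F$ whose direction is in $S_j$, so $\E n_j\le2k\,2^{-j}$. Each of the following events has probability at least $3/4$:
\begin{itemize}
\item $\sum_{j<R}2^jn_j\le8kR$;
\item $\sum_{j<R}2^j\sum_Pb(P)^2\le4RV$;
\item for all $j\le R$, any two vertices of $U$ in a common $j$-cell are at distance at most $3\cdot2^j\log N$.
\end{itemize}
For the first two this is Markov's inequality. The third is automatic for $j=R$, and fails with probability at most $RN^2N^{-3}$. Fix sets $S_j$ for which all three hold.

Choose a vertex $x_P\in P\cap U$ in each cell $P$ meeting $U$, and let $T_j=\sum b(P)h(x_P)$, summed over the $j$-cells meeting $U$. The $0$-cells are singletons, so $T_0=\sum_ea_e\,dh_e=\|a\|_1$. There is only one $R$-cell, so $T_R=0$. Comparing each $j$-cell with the $(j+1)$-cell that contains it gives
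\[
|T_j-T_{j+1}|\le6R\log N\cdot2^j\sum_{j\text{-cells }P}|b(P)|.
\]
Summing over $j$ and applying the Cauchy--Schwarz inequality, we conclude that $\|a\|_1\le6R\log N\sqrt{8kR}\sqrt{4RV}$.
\end{proof}

\subsection{Indistinguishability}

We will use the $\pi/2$ theorem of Grothendieck and Nesterov \cite{Nes}: if $W$ and $X$ are positive semidefinite matrices, $t^TWt\le K$ for all sign vectors $t$, and all diagonal entries of $X$ are at most $1$, then $\tr(WX)\le\pi K/2$. The \emph{advantage} of an algorithm on two random inputs is the absolute difference of its acceptance probabilities.

\begin{lemma}\label{gauss}
Let $\omega^0,\omega^1$ be centred Gaussian vectors whose covariance matrices $\Sigma_0,\Sigma_1$ differ by at most $\delta$ in each entry. Suppose that $\|a\|_1^2\le K\,a^T\Sigma_0a$ whenever $a$ has at most $q$ non-zero entries, and that $\kappa=\delta K\le1/2$. Then an algorithm that queries at most $q$ coordinates has advantage at most $\kappa\sqrt q$, and at most $\kappa$ if it is non-adaptive.
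\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and queries exactly $q$ distinct coordinates. First restrict all matrices to a fixed set of $q$ coordinates. Then $\Sigma_0$ is invertible; put $W=\Sigma_0^{-1}$ and $\Delta=\Sigma_1-\Sigma_0$. If $\|t\|_\infty\le1$, then $a=Wt$ satisfies $(t^TWt)^2\le\|a\|_1^2\le K\,t^TWt$, so $t^TWt\le K$. Applying this to the columns of $\Delta$ shows that the positive semidefinite matrix $\Delta W\Delta$ has diagonal entries at most $\delta^2K$. By the $\pi/2$ theorem, the eigenvalues $\lambda_i$ of $W^{1/2}\Delta W^{1/2}$ satisfy
\[
\sum_i\lambda_i^2=\tr(W\Delta W\Delta)\le\pi\kappa^2/2.
\]
Also $|\lambda_i|\le\kappa\le1/2$, since $|a^T\Delta a|\le\delta\|a\|_1^2\le\kappa\,a^T\Sigma_0a$. On these coordinates, the Kullback--Leibler divergence of the law of $\omega^1$ from that of $\omega^0$ is therefore
\begin{equation}\label{kl}
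\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\tfrac12\sum_i\lambda_i^2\le\kappa^2.
\end{equation}
Pinsker's inequality settles the non-adaptive case.

Next fix an ordered list $e_1,\dots,e_q$ of coordinates, with answers $y_1,\dots,y_q$. Under $\omega^i$, the law of $y_t$ given the earlier answers is Gaussian, with a mean $\mu_{i,t}$ that is linear in them and a variance $v_{i,t}>0$ that does not depend on them. Put $z_t=(y_t-\mu_{1,t})/\sqrt{v_{1,t}}$. The divergence between the two conditional laws has the form $\alpha_t+(\beta_t\cdot z)^2$. Here the number $\alpha_t\ge0$ and the vector $\beta_t$, which is supported on the first $t-1$ places, depend only on $e_1,\dots,e_t$. Under $\omega^1$ the $z_t$ are independent standard Gaussians, so the chain rule and \eqref{kl} give
\[
\sum_t(\alpha_t+\|\beta_t\|_2^2)\le\kappa^2\qquad\text{for every list.}
\]
For an adaptive algorithm, $e_t$ is a function of the earlier answers. The conditional laws are thus given by the same formulas, and the $z_t$ are still independent standard Gaussians under $\omega^1$. By the chain rule and the Cauchy--Schwarz inequality, the divergence between the two transcripts is
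\[
\E\sum_t\big(\alpha_t+(\beta_t\cdot z)^2\big)\le\kappa^2\,\E(1+\|z\|_2^2)=\kappa^2(q+1).
\]
By Pinsker's inequality the advantage is at most $\kappa\sqrt{(q+1)/2}\le\kappa\sqrt q$.
\end{proof}

\subsection{The hard graphs}

\begin{definition}
A graph with at least as many edges as vertices is \emph{$(\alpha,q)$-hard} if it carries random forms $\omega^0,\omega^1$ such that $\omega^1$ is always a gradient, $\omega^0$ is $\alpha$-far with probability at least $0.98$, and every algorithm making at most $q$ queries has advantage at most $1/10$. It is \emph{non-adaptively $(\alpha,q)$-hard} if the last condition is only required of non-adaptive algorithms.
\end{definition}

Let $\ell=N^4$, and let $H^*$ be obtained from $H$ by replacing every edge with a path of $\ell$ edges.

\begin{corollary}\label{hard}
There is a constant $0<\alpha<1$ such that, for all large $N$,
\begin{enumerate}[\rm(i)]
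\item $H^*$ is $(\alpha/\ell,\,\Omega(N\ell))$-hard;
\item $H$ is non-adaptively $(\alpha,\,\Omega(N/\log^6N))$-hard;
\item $H$ is $(\alpha,\,\Omega(N^{2/3}/\log^4N))$-hard.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\varphi$ independent of $J$ and $J'$. We will use the inequality
\begin{equation}\label{logistic}
|\sigma(u)-\sigma(u')|\ge\sigma'(B+1)\min(1,|u-u'|)\qquad\text{for }|u|\le B,\ u'\in\R.
\end{equation}

On $H$ let $\omega^i=g^i+d\varphi$. Each $\omega^0_e$ has variance at most $3$. So for a large constant $B\ge1$, with probability at least $0.99$ at most $\eta|E(H)|$ edges have $|\omega^0_e|>B$. Apply Lemma~\ref{graph}(b) to $f-\varphi$. With probability at least $0.98$, for every $f$ there are at least $\eta|E(H)|$ edges with $|\omega^0_e|\le B$ and $|\omega^0_e-df_e|>\eta$. By \eqref{logistic}, $\omega^0$ is then $\alpha$-far for $\alpha=\eta^2\sigma'(B+1)$.

By \eqref{cov} and Lemma~\ref{noise}, for $q\le\gamma N/2$ we may take $\delta=1/N$ and $K=\Lambda q$ in Lemma~\ref{gauss}. The choices $q=\lfloor N/(10\Lambda)\rfloor$ and $q=\lfloor(N/(10\Lambda))^{2/3}\rfloor$ give (ii) and (iii).

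For (i), denote the edges of the path replacing $e$ by $(e,1),\dots,(e,\ell)$, oriented along $e$. Take further independent standard Gaussians $\xi_{e,j}$, let $\bar\xi_e$ be their average over $j$, and put $\tau=1/\log N$. Define
\[
\omega^i_{e,j}=g^i_e/\ell+\tau\,(d\varphi_e+\xi_{e,j}-\bar\xi_e).
\]
The sum of $\omega^i$ along the path replacing $e$ is $g^i_e+\tau\ell\,d\varphi_e$, so $\omega^1$ is a gradient. Each $\omega^0_{e,j}$ has variance at most $4\tau^2$. Hence a given path has an edge with $|\omega^0_{e,j}|>1$ with probability at most $2\ell e^{-(\log N)^2/8}=o(1)$. Now apply Lemma~\ref{graph}(b) to $f-\tau\ell\varphi$. With probability at least $0.98$, for every $f:V(H^*)\to\R$ there are at least $\eta|E(H)|$ paths on which $|\omega^0|\le1$ and the sum of $\omega^0-df$ exceeds $\eta$ in absolute value. By \eqref{logistic}, each of them contributes at least $\eta\sigma'(2)$ to the distance. So $\omega^0$ is then $(\alpha/\ell)$-far.

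Let $k=\lfloor\gamma N/2\rfloor$ and $q=\lfloor k\ell/2\rfloor$, and let $a\in\R^{E(H^*)}$ have at most $q$ non-zero entries. With $s_e=\sum_ja_{e,j}$ we have $a^T\Sigma_0a\ge\tau^2(V_1+V_2)$, where
\[
V_1=\Var\Big(\sum_es_e\,d\varphi_e\Big),\qquad
V_2=\sum_{e,j}\Big(a_{e,j}-\frac{s_e}\ell\Big)^2=\sum_e\Big(\sum_ja_{e,j}^2-\frac{s_e^2}\ell\Big).
\]
Call $e$ \emph{heavy} if more than $\ell/2$ of the $a_{e,j}$ are non-zero, and \emph{light} otherwise. For light $e$ we have $s_e^2/\ell\le\frac12\sum_ja_{e,j}^2$. The squares of the entries of $a$ on light paths thus sum to at most $2V_2$, and so $\sum_{e\text{ light}}|s_e|\le\sqrt{2qV_2}$. Since $\Var(d\varphi_e)=2$, the standard deviation of $\sum_{e\text{ heavy}}s_e\,d\varphi_e$ is at most $\sqrt{V_1}+2\sqrt{qV_2}$. There are at most $k$ heavy edges, so Lemma~\ref{noise} yields
\[
\|a\|_1\le\sum_e|s_e|+\sqrt{qV_2}\le\sqrt{\Lambda k}\,\big(\sqrt{V_1}+2\sqrt{qV_2}\big)+3\sqrt{qV_2}.
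\]
We may therefore take $K=O(\Lambda kq/\tau^2)$ and $\delta=1/(N\ell^2)$ in Lemma~\ref{gauss}. The advantage is at most
\[
\delta K\sqrt q=O\big(N^{3/2}\ell^{-1/2}\log^8N\big)=o(1).\qedhere
\]
\end{proof}

It remains to gain the factor $1/\eps$, which we do by hiding one far instance among many gradients.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $N=\lfloor\frac14\log_2n\rfloor$. Take $X=H^*$ if $\eps\le c(\log n)^{-4}$, and $X=H$ otherwise. Let $(\alpha',q)$ be a pair of parameters given for $X$ by Corollary~\ref{hard}. If $c$ is small and $n$ is large, then $\eps\le\alpha'/3$ and $X$ has $\nu\le\sqrt n$ vertices. Put $T=\lfloor\alpha'/(3\eps)\rfloor$ and $u=\lfloor n/(T\nu)\rfloor$. Then $1\le T\le\sqrt n$, so $u\ge1$ and $Tu\nu\ge n/2$.

Take $T$ groups, each consisting of $u$ disjoint copies of $X$. Add isolated vertices to reach $n$ vertices, and join the components by a path through one vertex of each. The resulting graph $G$ is connected, has maximum degree at most $D+2$, and has $m\le Tu|E(X)|+n\le3Tu|E(X)|$ edges.

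Suppose that $G$ has an $\eps$-tester making at most $Tq/20$ queries. Given a form $\omega$ on $X$, we proceed as follows. Choose a group $I$ uniformly at random and put $\omega$ on all of its copies. For every other group, sample $\omega^1$ independently and put the sample on all of its copies. Put $0$ on the added edges, which are bridges. Run the tester, but stop and reject if it attempts more than $q$ queries in group $I$. This makes at most $q$ queries to $\omega$, and is non-adaptive if the tester is.

If $\omega$ is distributed as $\omega^1$, then the form on $G$ is a gradient and is independent of $I$. We therefore stop early with probability at most $1/20$, and accept with probability at least $2/3-1/20$. If $\omega$ is $\alpha'$-far, then the form on $G$ has distance at least $\alpha'u|E(X)|\ge\eps m$ from the gradients. So we accept $\omega^0$ with probability at most $1/3+0.02$. The advantage exceeds $1/10$, a contradiction.

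Hence the tester makes more than $Tq/20\ge\alpha'q/(120\eps)$ queries. The three parts of Corollary~\ref{hard} give the three bounds; when $X=H^*$, the first implies the other two.
\end{proof}

{\bf Remark:} The examples can be made as dense as we like, in the following sense. Replace every vertex of $G$ by $t$ copies and every edge by a complete bipartite graph, and copy the values of the form. Gradients remain gradients. An $\eps$-far form remains $\eps$-far, as one sees by restricting $f$ to one random copy of each vertex and averaging. So the lower bounds for $G$ hold for all its blow-ups, while the ratio $n^2/m$ is unchanged. This explains why the logarithm in Theorem~\ref{upper} is that of $n^2/m$.

\section{A tester for arbitrary graphs}\label{secUpper}

In \cite{GT} a tournament is repaired by reading strengths off a spanning star. We replace the star by the random hierarchy of Fakcharoenphol, Rao and Talwar \cite{FRT}. The telescoping estimate below is theirs.

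\begin{proof}[Proof of Theorem~\ref{upper}]
For any $x,y$ in the same component, fix a shortest path from $x$ to $y$, and let $w(x,y)$ be the sum of $\omega$ along it. Order the vertices uniformly at random. Let $I=\lceil\log_2n\rceil$ and $r_0=0$, and for $1\le i\le I$ choose $r_i$ uniformly from $\{2^i,\dots,2^{i+1}-1\}$, independently of the order. Let $c_i(x)$ be the first vertex within distance $r_i$ of $x$, and define
\[
f(x)=\sum_{i<I}w\big(c_i(x),c_{i+1}(x)\big).
\]
We have $c_0(x)=x$, and $c_I$ is constant on each component. So if $\omega$ is a gradient, then $\omega=df$. If $\omega$ is $\eps$-far, then $\omega_e\ne df_e$ on at least $\eps m$ edges.

To check whether $\omega(x,y)=f(x)-f(y)$, we need not read the terms that $f(x)$ and $f(y)$ have in common. As the $i$th term involves fewer than $2^{i+3}$ edges, the check costs
\[
O\Big(1+\sum_{i\ge1}2^i\,\mathbf 1[c_i(x)\ne c_i(y)]\Big)
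\]
non-adaptive queries. Let $b_r$ be the number of vertices within distance $r$ of $x$. Given $r_i=r$, we have $c_i(x)=c_i(y)$ whenever the first vertex within distance $r+1$ of $x$ is within distance $r-1$. Thus
\[
\sum_{i\ge1}2^i\Pr\big(c_i(x)\ne c_i(y)\big)\le\sum_{r\ge2}\Big(1-\frac{b_{r-1}}{b_{r+1}}\Big)\le\sum_{r\ge2}\log\frac{b_{r+1}}{b_{r-1}}\le2\log\frac n{\deg x}.
\]
For a uniformly random oriented edge $(x,y)$ we have $\E[n/\deg x]\le n^2/(2m)$. By Jensen's inequality, the expected cost of checking it is $O(\log(n^2/m))$.

The tester samples $\lceil2/\eps\rceil$ independent uniform edges. If checking them would cost more than ten times the expected amount, it accepts without making any query. Otherwise it accepts exactly when all checks succeed. It always accepts a gradient, and it accepts an $\eps$-far form with probability at most $e^{-2}+1/10<1/3$.
\end{proof}

If distance is measured against $n^2$ rather than $m$, as in \cite[Problem 6.1]{GT}, we apply Theorem~\ref{upper} with $\eps n^2/m$ in place of $\eps$; if this exceeds $1$, no form is far. Since $(m/n^2)\log(n^2/m)$ is bounded, the $O(1/\eps)$ bound of \cite{GT} then holds for every known graph.

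\section{Open Problems}

For constant $\eps$ our adaptive lower bound falls short of Theorem~\ref{upper}, because of the factor $\sqrt q$ in Lemma~\ref{gauss}.

\begin{problem}
For fixed small $\eps$, are there graphs on $n$ vertices on which every adaptive $\eps$-tester makes $(\log n)^{1-o(1)}$ queries?
\end{problem}

Our forms have bounded variance on each edge, but they are not uniformly bounded.

\begin{problem}
Does Theorem~\ref{lower} remain true under the promise that every $p_{xy}$ lies in $[1/3,2/3]$?
\end{problem}

\end{document}
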